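# Sliced Sobolev Transport: Sharp Distortion Exponents for Averaging over Root Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev transport is a closed-form substitute for optimal transport on a graph. It depends on a root node, and its sliced variant averages over roots. We ask how close this average can come to the 1-Wasserstein distance on the grid $\{0,\dots,n-1\}^d$, $d\ge2$, when the graph may be designed freely. Averaging over random trees loses only a factor $O(\log n)$. We show that averaging over roots in the grid always loses a power of $n$, and we determine that power. Up to logarithmic factors, the least distortion is $n^{1/(d+2)}$ for uniform roots and $n^{1/(d+1)^2}$ for optimized root distributions. The obstruction is the uniqueness of shortest paths: every perturbation that enforces it on the planar grid has distortion $\Omega(n^{1/3})$ for uniform roots, whereas breaking ties separately for each root achieves $O(\log n)$.

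## 1 INTRODUCTION

The 1-Wasserstein distance $\mathcal W_1$ is expensive to compute, but it has a closed form on trees (Evans and Matsen, 2012; Le et al., 2019). Averaging this formula over suitable random trees approximates $\mathcal W_1$ within a logarithmic factor (Charikar, 2002; Indyk and Thaper, 2003; Fakcharoenphol et al., 2004).

The Sobolev transport of Le et al. (2022) uses a single graph and a root from which shortest paths are unique. Its sliced variant averages over the root. Those authors suggest perturbing a grid to obtain uniqueness, and they leave open how the graph should be chosen. This raises a question. *Can one fixed graph be designed so that the choice of root supplies the randomness of a good tree embedding?*

The answer is no, and the reason is a symmetry. Small distortion forces the shortest paths from one root to nearby targets to share most of their length. Reading these paths backwards, nearby roots see a distant region through the same tree. So small distortion leaves few distinct trees to average, while an average of few trees has large distortion.

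**Related Work.** Le et al. (2022) show that order-one Sobolev transport equals $\mathcal W_1$ on trees. Iwasaki et al. (2026) bound the effect of the root on an associated curvature. To our knowledge, the best previous lower bound valid for every graph over the grid is $\Omega(\log n)$. It holds for all embeddings of $\mathcal W_1$ into $L_1$ (Gartland and Ostrovskii, 2026; Gartland et al., 2026; improving Naor and Schechtman, 2007). Dorkofikis et al. (2026) obtain low-stretch trees as shortest-path trees of randomly perturbed graphs. Their randomness lies in the edge lengths, and our results show that it cannot be moved to the root.

We use several existing ideas. Trees stretch some edge of every long cycle (Rabinovich and Raz, 1998; Gupta, 2001). Our gates resemble transit nodes (Bast et al., 2007). Our main construction combines a hierarchy of faster roads (cf. Aldous, 2014), a wiring similar to that of Sierpiński graphs (Klavžar and Milutinović, 1997), and random additive shifts (Miller et al., 2013). The other two constructions adapt shifted quadtrees (Indyk and Thaper, 2003) and dyadic spanning trees (Alon et al., 1995).

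**Contributions.** We determine the exponent of the least distortion of sliced Sobolev transport. In particular,

- for uniform roots, every graph has distortion $\Omega(n^{1/(d+2)})$. We attain $O((n\log n)^{1/(d+2)})$ with no extra nodes and with a graph metric within $1+\varepsilon$ of the grid metric. We also find the trade-off between average and worst-case distortion.
- for arbitrary root distributions on the grid, every graph has distortion $\Omega(n^{1/(d+1)^2})$. We attain this up to a logarithmic factor, using extra nodes.
- for the planar grid with arbitrary edge lengths and uniform roots, the distortion is $\Omega(n^{1/3})$. We give an explicit tie-breaking rule on the unperturbed grid with the optimal distortion $O(\log n)$.

Section 2 sets up the problem. Section 3 gives the lower bounds and Section 4 the constructions. Complete proofs are in the supplementary (Section A).

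## 2 PRELIMINARIES

Fix $d\ge2$ and $n\ge2$. Let $X=\{0,\dots,n-1\}^d$, let $|\cdot|$ be the $\ell_1$ norm, and let $\mathcal N$ be the set of *neighboring pairs* $\{x,y\}\subset X$, those with $|x-y|=1$. We write $\mathcal P(X)$ for the probability measures on $X$ and $\mathcal W_1$ for the Wasserstein distance with cost $|x-y|$. The constants $c,C>0$ may change from line to line. They depend only on $d$, and on $\varepsilon$ where it appears.

Let $\mathbb G=(V,E)$ be a finite connected undirected graph with lengths $w_e>0$ and graph metric $d_{\mathbb G}$.

**Assumption 2.1 (Admissible graph and roots).** We have $X\subset V$ and $d_{\mathbb G}(x,y)\ge|x-y|$ on $X$. The root distribution $\eta$ belongs to $\mathcal P(X)$. Each *root* $z\in\operatorname{supp}\eta$ has a unique shortest path $[z,v]$ to every node $v$.

Nodes outside $X$ are called *auxiliary*. Graphs with Euclidean edge lengths satisfy the metric condition after scaling by $\sqrt d$.

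The paths $[z,v]$ form a tree $T_z$. Let $t_z$ be its path metric and $\bar t=\mathbb E_{z\sim\eta}\,t_z$. For $e\in T_z$, let $\gamma_e=\{v:e\subset[z,v]\}$. With respect to the length measure, the Sobolev transport and its sliced variant are (Le et al., 2022, Corollary 3.6 and Definition 4.7)

$$
\mathcal S_p^z(\mu,\nu)^p=\sum_{e\in T_z}w_e\,|\mu(\gamma_e)-\nu(\gamma_e)|^p,\qquad \mathcal S_p^\eta=\mathbb E_{z\sim\eta}\,\mathcal S_p^z. \tag{2.1}
$$

**Definition 2.2 (Distortion).** The *distortion* and the *average distortion* of $(\mathbb G,\eta)$ are

$$
D=\sup_{\mu\ne\nu\in\mathcal P(X)}\frac{\mathcal S_1^\eta(\mu,\nu)}{\mathcal W_1(\mu,\nu)},\qquad \bar D=\frac1{|\mathcal N|}\sum_{\{x,y\}\in\mathcal N}\bar t(x,y).
$$

**Lemma 2.3 (Reduction to neighbors).** We have $\mathcal S_1^\eta\ge\mathcal W_1$ and $D=\max_{\mathcal N}\bar t\ge\bar D\ge1$. For every $1\le p<\infty$, $D$ is the least constant such that $\mathbb E_z[(\mathcal S_p^z)^p]\le D\,\mathcal W_1$. If $d_{\mathbb G}(x,y)\le A|x-y|$ on $X$, then $\inf_{\mu\ne\nu}\mathcal S_1^\eta/\mathcal W_1\le A$.

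By the last statement, rescaling $\mathcal S_1^\eta$ gains at most a factor $A$. Replacing the ground cost by $d_{\mathbb G}$ also changes $D$ by at most that factor.

## 3 LOWER BOUNDS FOR SLICED SOBOLEV TRANSPORT

Assumption 2.1 is in force throughout this section. A *loop of side $r$* is the cycle of $4r$ neighboring pairs bounding an $r\times r$ square in $X$ parallel to the first two axes. Given $1\le r\le(n-1)/2$, fix for each $x\in X$ such a loop $\Gamma_x$ with a corner at $x$. Let $\ell_z(x)$ be the sum of $t_z$ over its $4r$ pairs.

**Definition 3.1 (Gate).** A node $m$ is a *gate from $z$ to $x$* if $m\in[z,y]$ for every point $y$ of $\Gamma_x$.

The next lemma shows that a gate cannot serve many roots.

**Lemma 3.2 (Gates).**

1. For every root $z$, every loop of side $r\ge1$ has a pair with $t_z\ge r$.
2. For all $x$ and $m$, $\ \eta\{z: m\text{ is a gate from }z\text{ to }x\}\le D/r$.
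3. If $m\in[z,x]$ and $\ell_z(x)\le d_{\mathbb G}(m,x)$, then $m$ is a gate from $z$ to $x$.

**Theorem 3.3 (Uniform roots).** If $\eta$ is uniform on $X$, then

$$D\,\bar D^{\,d+1}\ge cn,\qquad\text{and hence}\qquad D\ge c\,n^{1/(d+2)}.$$

Thus a graph with polylogarithmic average distortion has worst-case distortion nearly linear in $n$.

**Sketch of Proof of Theorem 3.3.** Cut $X$ into cubes of side $r\approx n/\bar D$. The paths from a typical point $x$ to two roots in one cube typically share a long initial part. A node on that part is a gate for both roots. So one gate serves a fraction of order $(r/n)^d$ of all roots, and Lemma 3.2 gives $D\ge cr(r/n)^d$.

Concentrating the roots weakens this argument, but it also reduces the number of available trees.

**Theorem 3.4 (Arbitrary roots).** For every $\eta\in\mathcal P(X)$, we have $D\ge c\,n^{1/(d+1)^2}$.

For the perturbed planar grid, the bound improves.

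**Theorem 3.5 (Planar grid).** Let $d=2$, $V=X$ and $E=\mathcal N$, with any admissible lengths. If $\eta$ is uniform, then $D\,\bar D^{\,2}\ge cn$, and hence $D\ge c\,n^{1/3}$.

## 4 SHARPNESS OF THE BOUNDS

### 4.1 An Optimal Graph for Uniform Roots

**Theorem 4.1 (Matching trade-off).** Let $0<\varepsilon\le1$ and $n^\varepsilon\le K\le n^{1/3}$. There is a graph with $V=X$, unique shortest paths, and $|x-y|\le d_{\mathbb G}(x,y)\le(1+\varepsilon)|x-y|$, for which uniform roots give

$$\bar D\le CK,\qquad D\le C\Big(K+\frac{n\log n}{K^{d+1}}\Big).$$

In particular, for every $\varepsilon>0$ some such graph has $D\le C(n\log n)^{1/(d+2)}$.

For $n^\varepsilon\le K\le n^{1/(d+2)}$, this matches the trade-off of Theorem 3.3 within a factor $O(\log n)$.

**Sketch of Proof of Theorem 4.1.** We add long edges at boundedly many scales, with ratio $K$ between consecutive scales. Each long edge carries a toll, so a shortest path descends towards its target one scale at a time. The point where an edge lands encodes the cell it came from. This keeps about $K^d$ different trees in play at every scale. Random tolls then prevent these trees from separating the same neighbors.

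### 4.2 Optimized Root Distributions

**Theorem 4.2 (Matching bound for arbitrary roots).** There is an admissible pair $(\mathbb G,\eta)$, with auxiliary nodes, such that $D\le C(n\log^dn)^{1/(d+1)^2}$.

### 4.3 Breaking Ties Root by Root

Formula (2.1) makes sense for any choice of shortest-path trees $T_z$. Without uniqueness, the path from $z$ to $x$ need not be the reverse of the path from $x$ to $z$, and the obstruction disappears.

**Proposition 4.3 (Unperturbed grid).** The grid $(X,\mathcal N)$ with unit lengths has explicit shortest-path trees $(T_z)_{z\in X}$ for which uniform roots give

$$\mathcal W_1\le\mathcal S_1^\eta\le 8d(1+\log_2n)\,\mathcal W_1.$$

This order is optimal for fixed $d$. Indeed, $\mathcal S_1^\eta$ is an $\ell_1$ metric, and every embedding of $(\mathcal P(X),\mathcal W_1)$ into $L_1$ has distortion $\Omega(d\log n)$ (Gartland et al., 2026, Corollary 1.2).

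## 5 CONCLUSION

We have determined the distortion exponents of sliced Sobolev transport on grids, for uniform and for optimized roots. Under the unique-path assumption, no design of the graph lets averaging over grid roots match averaging over trees. For grid data, the guarantee is exponentially better if one keeps the ties and breaks them separately for each root.

---

# Supplementary Material

Section A contains the proofs. Section B discusses the hypotheses and the remaining gaps.

## A PROOFS

### A.1 Proofs and Results for Sections 2 and 3

**For Lemma 2.3.**

*Proof.* On a weighted tree, the sum in (2.1) with $p=1$ is the 1-Wasserstein distance for the tree metric (Evans and Matsen, 2012). Since $t_z(x,y)\ge|x-y|$, we get $\mathcal S_1^z\ge\mathcal W_1$.

Let $D'=\max_{\mathcal N}\bar t$. The triangle inequality gives $\bar t(x,y)\le D'|x-y|$. Using one $\mathcal W_1$-optimal coupling in all the trees gives $\mathcal S_1^\eta\le D'\mathcal W_1$. The differences in (2.1) are at most 1 in absolute value, so $(\mathcal S_p^z)^p\le\mathcal S_1^z$. Both sides equal $t_z(x,y)$ at $(\delta_x,\delta_y)$. Hence $D'$ is the least constant for every $p$.

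Finally, opposite corners $o,o'$ of $X$ satisfy $t_z(o,o')\le A(|o-z|+|z-o'|)=A|o-o'|$. ∎

**For Lemma 3.2.**

*Proof.* (1) Let $\Lambda$ be the largest value of $t_z$ on the pairs of the loop. Number the sides cyclically, and let $H_i$ be the union of the tree paths between consecutive points of side $i$. Then $H_i$ is a subtree that meets $H_{i\pm1}$, and each of its nodes is within $t_z$-distance $\Lambda/2$ of side $i$.

If $H_1$ and $H_3$ are disjoint, the tree path linking them lies in both $H_2$ and $H_4$. So in every case two opposite subtrees meet. This gives points $y,y'$ on opposite sides with $r\le|y-y'|\le t_z(y,y')\le\Lambda$.

(2) Let $m$ be a gate from $z$ to $x$ and let $y\in\Gamma_x$. The part of $[z,y]$ after $m$ is the only shortest path from $m$ to $y$, since otherwise $[z,y]$ would not be unique. So all such roots $z$ induce the same metric $t_z$ on $\Gamma_x$. By (1), a single neighboring pair has $t_z\ge r$ for all of them, while its $\bar t$-distance is at most $D$.

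(3) If $m\notin[z,y]$ for some $y\in\Gamma_x$, then $[z,x]$ and $[z,y]$ part strictly before $m$. So $t_z(x,y)>d_{\mathbb G}(m,x)\ge\ell_z(x)$, which contradicts the triangle inequality along $\Gamma_x$. ∎

**Lemma A.1 (Shared gates).** Let $P_1,\dots,P_M\subset X$ be disjoint sets of positive mass, with total mass $\omega$. Draw $i$ with probability $\eta(P_i)/\omega$, then draw $z,z'$ independently from $\eta(\cdot\mid P_i)$. Draw $x\sim\eta$ independently. Suppose that, for some $L>0$,

$$\Pr(|x-z|\ge L)\ge\tfrac12,\qquad \mathbb E\big[t_x(z,z')+\ell_{z'}(x)\big]\le L/8.$$

Then $D\ge\omega r/(4M)$.

*Proof.* When $|x-z|\ge L$, let $m(x,z)$ be the first node of $[x,z]$ at graph distance at least $L/2$ from $x$. By Markov's inequality, with probability at least $1/4$ we have

$$|x-z|\ge L,\qquad t_x(z,z')\le L/2,\qquad \ell_{z'}(x)\le L/2.$$

On this event, the last common node of $[x,z]$ and $[x,z']$ is within $L/2$ of $z$, hence at least $L/2$ from $x$. So $m(x,z)\in[x,z']$. By uniqueness, this path is the reverse of $[z',x]$. Lemma 3.2(3) now shows that $m(x,z)$ is a gate from $z'$ to $x$.

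Given $(i,z,x)$, Lemma 3.2(2) bounds the probability of this conclusion by $D/(r\,\eta(P_i))$. Averaging over $i$ gives $1/4\le MD/(\omega r)$. ∎

**For Theorem 3.3.**

*Proof.* Let $r=\lfloor c_0n/\bar D\rfloor$, where $c_0\le1/4$ is a small constant. If $r=0$, the claim is immediate. Otherwise $n\ge4$.

Apply Lemma A.1 with $L=n/8$ and $M=\lfloor n/r\rfloor^d$ disjoint cubes of $r^d$ points each, so that $\omega\ge2^{-d}$. At most $(n/4+1)^d\le n^d/2$ points are closer than $L$ to a given point. This verifies the first hypothesis.

Each neighboring pair lies on $\Gamma_x$ for at most $16r$ points $x$. The law of $z'$ is at most $2^d\eta$, and $|\mathcal N|\le dn^d$. Hence $\mathbb E\,\ell_{z'}(x)\le Cr\bar D$.

Join $z$ to $z'$ by changing the coordinates in order. A neighboring pair in a cube is used by at most $r^{d+1}$ of the $r^{2d}$ ordered pairs of that cube. Therefore

$$\mathbb E\,t_x(z,z')=\mathbb E\,\bar t(z,z')\le \frac{r^{1-d}}{M}\,|\mathcal N|\,\bar D\le Cr\bar D.$$

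So the second hypothesis holds for small $c_0$, and $D\ge c\,r^{d+1}/n^d\ge cn/\bar D^{\,d+1}$. ∎

**For Theorem 3.4.**

*Proof.* Let $L\ge0$ be the least integer such that some ball $O=\{x\in X:|x-o|\le L\}$, with $o\in X$, has mass at least $1/2$. We first show that $L\le CD^{d+2}$.

Put $r=\lfloor L/(8(d+8)D)\rfloor$. The claim is clear if $r=0$, so let $r\ge1$. Since $L\le d(n-1)$, we have $r\le(n-1)/2$. Tile $\mathbb Z^d$ by cubes of $r^d$ points, and let the $P_i$ be their intersections with $O$ that have positive mass. Then $\omega\ge1/2$ and $M\le(2L/r+2)^d\le CD^d$.

The minimality of $L$ gives the first hypothesis of Lemma A.1. The second holds because $\mathbb E\,t_x(z,z')\le drD$ and $\mathbb E\,\ell_{z'}(x)\le8rD$. Thus $D\ge r/(8M)\ge cL/D^{d+1}$, as claimed.

Some root in $O$ has mass at least $\frac12(2L+1)^{-d}$. Apply Lemma 3.2(1) to this root and a loop of side $n-1$. We obtain

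$$n-1\le2(2L+1)^dD\le CD^{d(d+2)+1}=CD^{(d+1)^2}.\qquad∎$$

**For Theorem 3.5.**

*Proof.* Let $k=\lfloor n/10\rfloor$ and $r=\lfloor c_0n/\bar D\rfloor$, with $c_0$ small. As before, we may assume $r\ge1$, and then $k\ge n/20$. The mean over $x\in X$ of

$$n^{-2}\sum_{\{v,v'\}\in\mathcal N}t_x(v,v')+r^{-1}\,\mathbb E_z\,\ell_z(x)$$

is at most $34\bar D$. At least $n^2/7$ points $x$ have their $\ell_\infty$ ball of radius $3k$ inside $X$. Fix one of them for which the displayed quantity is at most $238\bar D$.

Call the cycle $\{v:\|v-x\|_\infty=i\}$ *ring $i$*. For $v$ outside ring $k$, let $m(v)$ be the first node of $[x,v]$ on ring $k$. Put $\mathcal M=\{m(z):\|z-x\|_\infty\ge3k\}$.

Paths in the grid cannot skip a ring. So on each ring $i\in\{2k+1,\dots,3k\}$ the map $m$ takes every value in $\mathcal M$, and the ring has at least $|\mathcal M|-1$ neighboring pairs with $m(v)\ne m(v')$. For such a pair, $[x,v]$ and $[x,v']$ part inside ring $k$, so $t_x(v,v')\ge2k$. Hence $2k^2(|\mathcal M|-1)\le238n^2\bar D$, and $|\mathcal M|\le C\bar D$.

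At least half of the roots satisfy $\|z-x\|_\infty\ge3k$. For small $c_0$, at least three quarters satisfy $\ell_z(x)\le k$. By Lemma 3.2(3), at least a quarter of the roots therefore have a gate to $x$ in $\mathcal M$. Lemma 3.2(2) gives $1/4\le|\mathcal M|D/r\le CD\bar D^{\,2}/n$. ∎

### A.2 Proofs and Results for Section 4

In Theorems 4.1 and 4.2 we may assume that $n$ is large, since a slightly perturbed grid handles bounded $n$. To *break ties* means to increase all lengths by generic amounts, small enough to preserve every strict inequality between lengths of simple paths. Afterwards shortest paths are unique, and each was a shortest path before.

**For Theorem 4.1.**

*Proof.* **Step 1: the graph.** Put

$$\theta=\varepsilon^2/8,\qquad B=16d+2,\qquad R=2B/\theta,\qquad Q=\lceil4R\rceil+2.$$

Increase $K$ by at most $Q$ so that $K=Qq+1$ for an integer $q\ge1$. Then $q$ is invertible modulo $K$. Let $J=\lfloor\log n/\log K\rfloor$, so that $2\le J\le1/\varepsilon$. Define $s_0=0$ and $s_j=\lceil n/K^J\rceil K^{j-1}$ for $j\ge1$. Thus $s_1\le K$ and $n\le s_{J+1}\le2n$. Set

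$$\phi(t)=t+\theta\frac{s_J\,t}{s_J+t},\qquad \rho(x,y)=\sum_{i=1}^d\phi(|x_i-y_i|),\qquad \kappa_j=1+(J-j)\theta.$$

As $\phi$ is increasing and concave with $\phi(0)=0$, $\rho$ is a metric. For $0\le j\le J$ we have $|x-y|\le\kappa_j\rho(x,y)\le(1+\varepsilon/2)|x-y|$.

The edges of level 0 are the neighboring pairs, with length $\kappa_0\rho$. For $1\le j\le J$, a *$j$-cell* is a cube $s_j\alpha+\{0,\dots,s_j-1\}^d$ contained in $X$, indexed by $\alpha\in\mathbb Z^d$. Define the point

$$\pi_j(\alpha,\beta)=s_j\alpha+s_{j-1}\,(q\beta\bmod K)$$

of cell $\alpha$, where the reduction is coordinatewise. For every two distinct $j$-cells $\alpha,\beta$, add an edge $e$ of level $j$ between $a=\pi_j(\alpha,\beta)$ and $b=\pi_j(\beta,\alpha)$, with length

$$w_e=\kappa_j\rho(a,b)+(B+U_e)s_j.$$

The $U_e$ are independent and uniform on $[0,1]$. Parallel edges are allowed, and redundant ones can be deleted at the end. Let $\mathbb G_j$ consist of the edges of level at most $j$, and let $g_j$ be its metric. Clearly $\kappa_j\rho(u,x)\le g_j(u,x)\le2|u-x|$.

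**Step 2: shortest paths at one level.** For $j\ge1$, we claim that

$$\kappa_j\rho(u,x)\le g_j(u,x)\le\kappa_j\rho(u,x)+(2B-1)s_j.\tag{A.1}$$

Choose $j$-cells lying entirely within $2ds_j$ of $u$ and of $x$, respectively. If they coincide, then $g_j(u,x)\le8ds_j$. Otherwise, use the edge $(a,b)$ between them. This gives $g_j(u,x)\le\kappa_j\rho(u,x)+4(|u-a|+|b-x|)+(B+1)s_j$, and (A.1) follows.

Consider the excess over $\kappa_j\rho(u,x)$ of the length of a path in $\mathbb G_j$ from $u$ to $x$. It is at least $2Bs_j$ if the path has two or more edges of level $j$. It is at least $Bs_j+\theta(|u-a|+|b-x|)$ if $(a,b)$ is the only one, and at least $\theta|u-x|$ if there is none. So every shortest path in $\mathbb G_j$ is of one of two kinds:

- it has exactly one edge $(a,b)$ of level $j$, and $|u-a|+|b-x|\le Rs_j/2$;
- it has no edge of level $j$, and $|u-x|\le Rs_j$.

Fix a target $x$. Call $u$ *$j$-near* if $|u-x|\le3Rs_j$, and *$j$-far* otherwise. The *$j$-options* of $u$ are the following.

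- Each oriented edge $h=(a,b)$ of level $j$ with $|u-a|\le Rs_j$ and $|b-x|\le Rs_j$. Its cost is $F_h(u,x)=g_{j-1}(u,a)+w_h+g_{j-1}(b,x)$, and its *exit* is $b$.
- If $u$ is $j$-near, the empty option. Its cost is $F_\varnothing(u,x)=g_{j-1}(u,x)$, and its exit is $u$.

There are at most $C$ options, and the list does not depend on the $U_e$. Call $u$ *$j$-undecided* if two of its options, other than the two orientations of one edge, have costs differing by at most 4. Such a difference contains a term $\pm s_jU_e$ with $e$ of level $j$. Hence, conditionally on all lower levels,

$$\Pr(u\text{ is }j\text{-undecided})\le C/s_j.\tag{A.2}$$

Let $y$ be a neighbor of $x$. Shortest paths in $\mathbb G_j$ from $u$ to $x$ and to $y$ determine options $h$ and $h'$ in the list above. We claim that

$$h\ne h'\ \Longrightarrow\ u\text{ is }j\text{-undecided}.\tag{A.3}$$

Replacing $x$ by $y$ changes each cost by at most 2, so $F_h\le F_{h'}\le F_h+4$ at $(u,x)$. If $h'$ were the reverse of $h$, the triangle inequality would give $F_h+F_{h'}\ge2g_{j-1}(u,x)+2B\ge2F_h+2B$. This is impossible, which proves (A.3).

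**Step 3: a deterministic bound at the top level.** Write $s=s_J$. We show that, for all values of the $U_e$,

$$\text{every cube of }s^d\text{ points contains at most }Cs^d/K\text{ points that are }J\text{-far and }J\text{-undecided}.\tag{A.4}$$

The $J$-far points of the cube have at most $C$ options in total. Fix two distinct ones, $h=(a,b)$ and $h'=(a',b')$, with cells $(\alpha,\beta)\ne(\alpha',\beta')$.

First, $|a_i-a_i'|\ge s/(2Q)$ for some $i$. If $\beta=\beta'$, this holds because $a-a'=s(\alpha-\alpha')\ne0$. Otherwise choose $i$ with $k=\beta_i-\beta_i'\ne0$. As $|b-b'|\le2Rs$, we have $|k|\le2R+1\le Q/2$. The claim follows from

$$\frac{a_i-a_i'}{s}\equiv\frac{qk}{K}\pmod1,\qquad \frac1{2Q}\le\frac{q|k|}K\le\frac12.$$

Now let $z$ vary along a line in direction $i$. By (A.1) at level $J-1$,

$$F_h(z,x)-F_{h'}(z,x)=\kappa_{J-1}f(z_i)+\text{const}+O(s/K),\qquad f(t)=\phi(|t-a_i|)-\phi(|t-a_i'|).$$

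If $h$ and $h'$ are both options of $z$, then $z_i$ lies in the interval where $|t-a_i|\le Rs$ and $|t-a_i'|\le Rs$. The points $a_i,a_i'$ cut this interval into at most three pieces, and $f$ is monotone on each. Between $a_i$ and $a_i'$ we have $|f'|\ge2$. On the other pieces,

$$|f'|\ge|a_i-a_i'|\min_{[0,Rs]}|\phi''|\ge\frac{s}{2Q}\cdot\frac{2\theta}{(R+1)^3s}\ge c.$$

So the two costs are within 4 at no more than $C(s/K+1)\le Cs/K$ such points of the line. Summing over the $s^{d-1}$ lines and the pairs $h,h'$ proves (A.4).

**Step 4: fixing the lengths.** For $z,x\in X$, let $A_J=\{z\}$, and let $A_{j-1}$ be the set of exits of the $j$-options of points of $A_j$. These sets are deterministic and have at most $C$ elements. Put

$$\Psi(z,x)=K+\sum_{j=1}^Js_{j+1}\,\#\{u\in A_j: u\text{ is }j\text{-undecided}\}.$$

We claim that the $U_e$ can be chosen so that the following hold.

- **(a)** $\sum_{z,x}\Psi(z,x)\le CKn^{2d}$.
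- **(b)** For all $x$ and $1\le j<J$, at most $C(K^d/s_j+\log n)$ points $u\in X\cap s_j\mathbb Z^d$ with $|u-x|\le Rs_{j+1}$ are $j$-far and $j$-undecided.
- **(c)** For all $x$, at most $C(n^d/s_J+s_J^d\log n/K)$ points of $X$ are $J$-far and $J$-undecided.

By (A.2) and Markov's inequality, (a) has probability at least $1/2$.

For (b) and (c), fix $x$ and $j$ and condition on the lower levels. By (A.2), the expected counts are at most $CK^d/s_j$ and $Cn^d/s_J$. Two $j$-far points $u,u'$ with $|u-u'|>2Rs_j$ have no edge in common among their options. Indeed, a shared orientation would give $|u-u'|\le2Rs_j$, and opposite orientations would give $|u-x|\le2Rs_j$.

Tile $\mathbb Z^d$ by cubes of $s_j^d$ points. Color them with $C$ colors so that cubes of one color are more than $2Rs_j$ apart. The counts in cubes of one color are then independent. Each is at most 1 in (b), and at most $Cs_J^d/K$ in (c) by (A.4).

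A sum $S$ of independent variables in $[0,\lambda]$ satisfies $\mathbb Ee^{S/\lambda}\le e^{2\mathbb ES/\lambda}$, and so $\Pr(S>2\mathbb ES+\lambda t)\le e^{-t}$. Take $t=(d+1)\log n$ and sum over $x$, $j$ and the colors. Then (b) or (c) fails with probability at most $C/n$, which proves the claim.

Fix such lengths, and obtain $\mathbb G$ from $\mathbb G_J$ by breaking ties while keeping $d_{\mathbb G}(x,y)\le(1+\varepsilon)|x-y|$. Costs and undecided points still refer to the lengths before this last perturbation.

**Step 5: the average distortion.** Fix neighbors $x,y$ and a root $z$. We descend through the levels, starting from $u_J=z$. At level $j$, the node $u_j$ lies on both $[z,x]$ and $[z,y]$, and the parts of these paths after $u_j$ are shortest paths in $\mathbb G_j$. If they use different $j$-options, the descent *splits* at level $j$ and ends. Otherwise $u_{j-1}$ is the exit of their common option. By Step 2, and since $|z-x|\le dn\le Rs_{J+1}$,

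$$|u_j-x|\le Rs_{j+1},\qquad t_z(x,y)\le4|u_j-x|+2.\tag{A.5}$$

If the descent reaches level 0, then $t_z(x,y)\le Cs_1\le CK$. If it splits at level $j$, then $t_z(x,y)\le Cs_{j+1}$, and $u_j\in A_j$ is $j$-undecided by (A.3). In both cases $t_z(x,y)\le C\Psi(z,x)$. Property (a) gives $\bar D\le CK$.

**Step 6: the worst-case distortion.** Keep $x,y$ fixed and let $z$ be uniform. We now also stop the descent at the first level $j\ge1$ at which $u_j$ is $j$-near. For $1\le j\le J$ and every $\ell_1$ ball $O$ of radius $s_j$, we claim that

$$\Pr(\text{level }j\text{ is reached and }u_j\in O)\le CK^{-d}.\tag{A.6}$$

For $j=J$, this follows from $s_J\le2n/K$. Let $j<J$ and assume the claim at level $j+1$. If level $j$ is reached, then $u_{j+1}$ was $(j+1)$-far. So $u_j=\pi_{j+1}(\beta,\alpha)$ is the exit of an edge starting at $a=\pi_{j+1}(\alpha,\beta)$. In particular $u_j\in s_j\mathbb Z^d$, which leaves at most $C$ possible values in $O$.

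Each value of $u_j$ determines $q\alpha\bmod K$, and hence $\alpha\bmod K$. By (A.5), $|a-x|\le2RKs_{j+1}$, so at most $C$ cells $\alpha$ are possible. Since $|u_{j+1}-a|\le Rs_{j+1}$, the node $u_{j+1}$ is confined to a fixed union of $C$ balls of radius $s_{j+1}$. This proves (A.6), because the number of levels is bounded.

We now bound the contributions to $\bar t(x,y)$, using (A.3), (A.5) and (A.6).

- Reaching level 0 contributes at most $CK$.
- Stopping at a $j$-near point contributes at most $Cs_jK^{-d}$.
- Splitting at a $j$-far point with $j<J$ contributes at most $Cs_{j+1}K^{-d}(K^d/s_j+\log n)$, by (b).
- Splitting at a $J$-far point contributes at most $Cn^{1-d}(n^d/s_J+s_J^d\log n/K)$, by (c).

As $n/K\le s_J\le2n/K$, each term is at most $C(K+n\log n/K^{d+1})$. Lemma 2.3 gives the bound on $D$. For the last assertion, decrease $\varepsilon$ to at most $1/(d+2)$ and take $K=(n\log n)^{1/(d+2)}$. ∎

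**For Theorem 4.2.**

*Proof.* We place the roots in a small cube and use Theorem 4.1 near that cube. Each root reaches the rest of $X$ through its own shifted quadtree. Put

$$\Delta=(n\log^dn)^{1/(d+1)^2},\qquad L=\lceil\Delta^{d+2}/\log n\rceil.$$

For large $n$ we have $2L\le n$, $\ (L\log L)^{1/(d+2)}\le C\Delta$ and $n/L^d\le\Delta$. Let $\eta$ be uniform on $Y=\{0,\dots,L-1\}^d$, and let $Y'=\{0,\dots,2L-1\}^d$.

*The base.* On $Y'$, take the graph of Theorem 4.1 with distortion at most $C\Delta$ and metric at most $2|x-y|$. Add every neighboring pair not contained in $Y'$ as an edge of length 3. The resulting graph $\mathbb H$ on $X$ has a metric $g$ with $|x-y|\le g(x,y)\le3|x-y|$. An excursion outside $Y'$ between $u,v\in Y'$ costs at least $3|u-v|$, so shortest paths between points of $Y'$ stay in $Y'$.

The *base* of $\mathbb G$ is an auxiliary copy of $\mathbb H$, with each $x\in X$ joined to its copy by an edge of length 1.

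*The trees.* For $z\in Y$, let $X_z=\{x\in X:\|x\|_\infty\ge L+z_1\}$. Then $X_z\cap Y=\varnothing$ and $X\setminus X_z\subset Y'$. Fix a bijection $z\mapsto\sigma_z$ from $Y$ onto $\{0,\dots,L^d-1\}$. Consider the cubes $P=\sigma_z(1,\dots,1)+2^i(\alpha+[0,1)^d)$, with $i\ge0$ and $\alpha\in\mathbb Z^d$, that meet $X_z$. Define depths by $\operatorname{dep}(z)=0$ and

$$\operatorname{dep}(P)=\min_{x\in P\cap X_z}g(z,x)-3d\,2^i,\qquad \operatorname{dep}(x)=g(z,x)+\tfrac32\quad(x\in X_z).$$

The depth strictly decreases on passing to a larger cube. Form a tree with root $z$, leaves $X_z$, and a new auxiliary node for each cube of positive depth. The parent of a leaf or cube is the next cube containing it if that cube has positive depth, and is $z$ otherwise. Edge lengths are differences of depths. Let $\tau_z$ be the metric of this tree. The graph $\mathbb G$ is the union of the base and these $L^d$ trees, which overlap only in $X$.

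Let $x\ne y$ be in $X_z$, and let $P$, of side $2^i$, be their smallest common cube. Then

$$\tau_z(x,y)=g(z,x)+g(z,y)+3-2\max\{\operatorname{dep}(P),0\}.$$

If there is no common cube, we omit the last term and set $i=\infty$. Since $P\cap X$ has $g$-diameter at most $3d\,2^i$, it follows that

$$g(x,y)+3\le\tau_z(x,y)\le C\min\{2^i,n\}.\tag{A.7}$$

*Shortest paths.* Cut a simple path between two points of $X$ at each of its visits to $X$. Each piece lies in the base or in one tree, and a piece from $u$ to $v$ has length at least $g(u,v)+3/2$. A path from $z$ to $x$ with two or more pieces thus has length at least $g(z,x)+3$, whereas the base offers $g(z,x)+2$. So shortest paths consist of one piece.

A root $z$ belongs only to the base and to its own tree. Hence its shortest path to $x\in X$ is unique. It lies in the tree if $x\in X_z$, and in the base otherwise. Breaking ties makes $(\mathbb G,\eta)$ admissible, keeps these paths, and at most doubles all lengths.

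*Distortion.* Fix neighbors $x,y$. There are three contributions to $\bar t(x,y)$.

- Roots with $x,y\notin X_z$ contribute at most $C\Delta$. This follows from the choice of the graph on $Y'$, because $\eta$ is at most $2^d$ times the uniform law on $Y'$.
- Exactly one of $x,y$ lies in $X_z$ for at most one value of $z_1$, and then $t_z(x,y)\le CL$. These roots contribute at most $C$.
- For the remaining roots we use (A.7). The cubes of side $2^k$ separate $x$ from $y$ for one residue of $\sigma_z$ modulo $2^k$, which has probability at most $2^{-k}+L^{-d}$. These roots contribute at most
$$C\sum_{0\le k\le\log_2n}2^k(2^{-k}+L^{-d})\le C(\log n+n/L^d).$$

The total is at most $C\Delta$, and Lemma 2.3 completes the proof. ∎

**For Proposition 4.3.**

*Proof.* Define a path from $z$ to $x$ as follows. Go through the binary digits $i$ from highest to lowest and, for each, through $k=1,\dots,d$. If digit $i$ of $|x_k-z_k|$ is 1, take $2^i$ steps towards $x$ along axis $k$. This is a shortest path.

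Suppose that a point $v$ is reached partway through the move $(i,k)$. Its digits agree with those of $x$ in all earlier positions. Its later nonzero digits all belong to coordinate $k$. So the path to $v$ is an initial part of the path to $x$, and these paths form a tree $T_z$.

Let $x,y$ be neighbors along axis $k$, so that $\{|x_k-z_k|,|y_k-z_k|\}=\{m-1,m\}$ with $1\le m<n$. If $2^i$ is the largest power of two dividing $m$, the two paths agree through all digits above $i$. Hence $t_z(x,y)\le d\,2^{i+2}$. Each $m$ arises from at most two values of $z_k$, and at most $n/2^i$ values of $m$ are divisible by $2^i$. Therefore

$$\bar t(x,y)\le\frac2n\sum_{0\le i\le\log_2n}\frac n{2^i}\,d\,2^{i+2}\le8d(1+\log_2n).$$

The proof of Lemma 2.3 does not use uniqueness of shortest paths, so the result follows. ∎

## B FURTHER DISCUSSIONS

**About Assumption 2.1.** Le et al. (2022) also ask for unique shortest paths to interior points of edges. We require them only for nodes, which is all that (2.1) needs and makes the lower bounds more general.

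The requirement that roots lie in $X$ is automatic when $V=X$. It cannot be dropped when auxiliary nodes are allowed. To see this, glue shifted quadtrees along their leaves $X$, with all leaves at the same depth. The shortest paths from each top node to $X$ stay in its own quadtree, so averaging over the top nodes reproduces ordinary tree slicing.

**About the Remaining Gaps.** Theorems 3.3 and 4.1 differ by a factor $(\log n)^{1/(d+2)}$, and Theorems 3.4 and 4.2 by $(\log n)^{d/(d+1)^2}$. Two restricted problems remain open. For optimized roots without auxiliary nodes, our results place the exponent between $1/(d+1)^2$ and $1/(d+2)$. For the planar grid with only nearest-neighbor edges, we do not know whether the exponent $1/3$ is attained.
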